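# Randomized Policy Mirror Descent for Markov Potential Games: Logarithmic Scaling in the Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov potential game (MPG), one potential function records the gain from every unilateral deviation, and players can learn a Nash equilibrium from their own averaged Q-values. In this independent setting, the best known dependence on the number of players $N$ for reaching $\epsilon$-Nash regret is $\mathcal O(\sqrt N/(c\,\epsilon^2))$ iterations, where $c$ depends on the trajectory and can be extremely small. We first show that the factor $\sqrt N$ can be dropped for the algorithm behind this bound, policy mirror descent (PMD) with KL regularization. We then remove $c$, and the assumption of isolated fixed points that accompanies it, by letting each player randomize its step size. One rule needs $\tilde{\mathcal O}(\log N/\epsilon^2)$ iterations and tolerates errors of order $\epsilon$ in the Q-values. A second rule needs $\mathcal O(\log N\log(1/\epsilon)/\epsilon)$ iterations with exact Q-values. Both bounds hold with high probability and do not involve the sizes of the action spaces. With exact Q-values, both also hold for the last iterate.

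## I. Introduction

Markov games [20] model several agents who act repeatedly in a common environment. When the agents are numerous, coordinating their updates is impractical. This motivates independent learning, in which each agent revises its policy using only its own feedback. The difficulty is that revisions which are individually profitable may be harmful when they are made together.

We study this difficulty in Markov potential games (MPGs) [16], [26], the dynamic counterpart of potential games [18]. The usual remedy is to shrink the step size as the number of players $N$ grows, which makes the iteration complexity polynomial in $N$. Alatur, Barakat and He [2] proved that independent policy mirror descent (PMD) with KL regularization reaches $\epsilon$-Nash regret after

$$\frac{12\,\phi_{\max}^2\,\tilde\kappa_\rho\sqrt N}{(1-\gamma)^4\,c\,\epsilon^2}\tag{1}$$

iterations, in the notation of Section III. Here $c$ is the infimum, along the trajectory, of the probability that a player assigns to its greedy actions. Its positivity is derived from an assumption that fixed points are isolated. They ask whether $c$ and this assumption can be removed without losing the sublinear dependence on $N$. They also ask for last-iterate and payoff-based guarantees.

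We improve (1) for the same class of games, the same oracle and the same notion of regret. Our contributions are the following.

- We prove that PMD with KL regularization admits a step size independent of $N$. This replaces $12\sqrt N$ in (1) by $36$ (Theorem V.3).
- We introduce an *adaptive inertia* rule, under which each player takes a greedy step with a probability that it tunes itself. It needs $\tilde{\mathcal O}(\log N/\epsilon^2)$ iterations, with no constant $c$ and no isolation assumption (Theorem V.5). It tolerates inexact Q-values, which gives a payoff-based method whose sample complexity is polylogarithmic in $N$ (Corollary V.6).
- With exact Q-values, a *probing* rule has Nash regret $\mathcal O(\log N\log T/T)$ after $T$ iterations under the same hypotheses (Theorem V.8). The dependence on $T$ is optimal up to the logarithm.

## II. Related Work

For static potential games, Cen, Chen and Chi [6] showed that entropy-regularized natural policy gradient (NPG) finds an $\epsilon$-Nash equilibrium in $\tilde{\mathcal O}(\min\{\sqrt N,\phi_{\max}\}\phi_{\max}/\epsilon^4)$ iterations without an isolation assumption. Their Lemma 4.3 already allows a step size independent of $N$, and our Proposition V.2 is a Markov counterpart of it. Without regularization, multiplicative weights can need exponentially many iterations even with two players [3]. This is why we change the algorithm in order to remove $c$.

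For MPGs, independent gradient methods need $\mathcal O(\epsilon^{-2})$ iterations with a factor at least linear in $N$ [8], [16], [25], [26], which [2] reduced to $\sqrt N$. Sun et al. [22] obtained an $\mathcal O(\epsilon^{-1})$ bound for NPG. It contains $\sqrt N/c$ and the inverse of a suboptimality gap. Recent work gives Nash regret and last-iterate bounds under bandit feedback, including along a single trajectory, with polynomial dependence on $N$ [10], [11]. If a coordinator selects one improving player at a time, then $\mathcal O(\epsilon^{-1})$ improvement steps suffice; see [12], [21] for such schemes. Our randomized rules can be viewed as substitutes for this coordinator. Table I lists the closest results.

Updating only with some probability, known as inertia, is classical [4], [24]. Convergence times for fixed revision rates are studied in [9], [19]. Adapting an attempt probability is the idea behind backoff protocols [17] and some distributed independent set algorithms [1]. Our probing rule borrows bitwise arbitration from multiple-access channels and resembles protocols in the beeping model [7]. It is also known that play itself can carry information [5], [13]. To our knowledge, the two rules below and their guarantees are new.

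**Table I. Iterations needed for $\epsilon$-Nash regret, up to numerical constants.**

| Algorithm | Iterations |
|---|---|
| PMD, Euclidean [2] | $\dfrac{\phi_{\max}^2\tilde\kappa_\rho\sum_i\lvert\mathcal A_i\rvert}{(1-\gamma)^4\epsilon^2}$ |
| PMD, KL [2] | $\dfrac{\phi_{\max}^2\tilde\kappa_\rho\sqrt N}{(1-\gamma)^4c\,\epsilon^2}$ |
| NPG [22] | $\dfrac{\phi_{\max}^2M\sqrt N}{(1-\gamma)^2c\,\Delta_{\min}\,\epsilon}$ |
| Regularized NPG, static games [6] | $\dfrac{\min\{\sqrt N,\phi_{\max}\}\phi_{\max}}{\epsilon^4}$ (†) |
| **PMD, KL (Theorem V.3)** | $\dfrac{\phi_{\max}^2\tilde\kappa_\rho}{(1-\gamma)^4c\,\epsilon^2}$ |
| **Adaptive inertia (Theorem V.5)** | $\dfrac{\phi_{\max}^2\kappa(\nu)^2\log N}{(1-\gamma)^4\epsilon^2}$ (†) |
| **Probing (Theorem V.8)** | $\dfrac{\phi_{\max}\kappa(\nu)\log N}{(1-\gamma)^2\epsilon}$ (†) |

Rows marked (†) omit logarithmic factors that do not involve $N$. The quantity $\Delta_{\min}$ is the smallest gap between the best and second-best averaged Q-values along the trajectory, and $M=\sup_{\pi,s}1/d_\rho^\pi(s)\ge|\mathcal S|$. The distribution $\nu$ is an input of our randomized rules. The uniform choice gives $\kappa(\nu)\le|\mathcal S|$, and the best choice gives $\tilde\kappa_\rho$. In every row, $\phi_{\max}$ may itself grow with $N$ in particular games.

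## III. Preliminaries

**Markov game.** The game has players $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, a finite state space $\mathcal S$ and finite action sets $\mathcal A_i$. We write $\mathcal A=\prod_i\mathcal A_i$. It has a transition kernel $P$, rewards $r_i:\mathcal S\times\mathcal A\to\mathbb R$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$.

**Policies.** A policy $\pi_i$ assigns a distribution $\pi_{i,s}\in\Delta(\mathcal A_i)$ to each state $s$. A joint policy $\pi=(\pi_i,\pi_{-i})$ plays the product distribution $\pi_s=\bigotimes_i\pi_{i,s}$. If $\pi_i$ is deterministic, then $\pi_i(s)$ denotes its action at $s$.

**Occupancy measures and mismatch coefficients.** For $\mu\in\Delta(\mathcal S)$, let $d_\mu^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_{\mu,\pi}(s_k=s)$. Note that $d_\mu^\pi\ge(1-\gamma)\mu$. For $\nu\in\Delta(\mathcal S)$ with full support, put

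$$\kappa(\nu)=\sup_\pi\|d_\rho^\pi/\nu\|_\infty\ge1,\qquad\tilde\kappa_\rho=\inf_\nu\kappa(\nu).$$

**Value functions.** Let $V_i^\pi(s)$ and $Q_i^\pi(s,a)$ be the expectations of $\sum_k\gamma^kr_i(s_k,a_k)$ under $\pi$, given $s_0=s$ and given $(s_0,a_0)=(s,a)$ respectively. Write $V_i^\pi(\mu)=\mathbb E_{s\sim\mu}V_i^\pi(s)$. The averaged Q-value and advantage are

$$\bar Q_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i,s}}Q_i^\pi(s,a_i,a_{-i}),\qquad\bar A_i^\pi(s,a_i)=\bar Q_i^\pi(s,a_i)-V_i^\pi(s).$$

Given a reference distribution $\nu$ with full support, define

$$g_i^\pi(s)=\max_{a_i}\bar A_i^\pi(s,a_i),\qquad G_i(\pi)=\sum_s\nu(s)g_i^\pi(s),\qquad G(\pi)=\max_iG_i(\pi).$$

Since $V_i^\pi(s)=\langle\pi_{i,s},\bar Q_i^\pi(s,\cdot)\rangle$, player $i$ can compute $\bar A_i^\pi$ and $G_i(\pi)$ from $\bar Q_i^\pi$.

**Nash equilibria.** Let

$$\text{Nash-gap}(\pi)=\max_i\max_{\pi_i'}\Big(V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)\Big).$$

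A policy is an $\epsilon$-Nash equilibrium if its Nash gap is at most $\epsilon$.

**Markov potential game.** For $\phi:\mathcal S\times\mathcal A\to\mathbb R$, let $\Phi^\pi$ and $Q_\phi^\pi$ be the value and Q-function of the reward $\phi$. As in [2], [25], the game is an MPG if some $\phi$ satisfies

$$V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)=\Phi^{\pi_i',\pi_{-i}}(\rho)-\Phi^\pi(\rho)\quad\text{for all }i,\ \pi,\ \pi_i'.$$

We consider only MPGs. Let $\phi_{\max}>0$ be an upper bound on $|\phi|$ and set

$$H=\frac{2\phi_{\max}}{1-\gamma}.$$

Both $\Phi^\pi$ and $Q_\phi^\pi$ take values in $[-H/2,H/2]$.

## IV. Independent Policy Mirror Descent with Randomized Step Sizes

Given a Bregman divergence $D$, PMD [2], [15], [23] performs the simultaneous updates

$$\pi_{i,s}^{(t+1)}\in\operatorname*{argmax}_{q\in\Delta(\mathcal A_i)}\Big\{\langle\bar Q_i^{\pi^{(t)}}(s,\cdot),q\rangle-\tfrac1\eta D(q,\pi_{i,s}^{(t)})\Big\}.$$

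With the KL divergence and a fully supported $\pi^{(1)}$, this becomes

$$\pi_{i,s}^{(t+1)}(a_i)\propto\pi_{i,s}^{(t)}(a_i)\exp\big(\eta\,\bar A_i^{\pi^{(t)}}(s,a_i)\big).\tag{2}$$

For any divergence, the extreme step size $\eta=0$ keeps the policy, while $\eta=\infty$ gives a greedy step. Our two rules choose between these extremes at random. Both take as inputs a distribution $\nu$ with full support, a tolerance $\theta\in(0,H/2]$ and a failure probability $\delta\in(0,1/2]$.

**Algorithm 1 (adaptive inertia).** Set

$$\ell=\log\frac4\delta,\qquad\lambda=\frac1{200\,\ell},\qquad p_0=\frac{\lambda\theta}{NH}.$$

Player $i$ starts with any deterministic policy and with switching probability $p_i=p_0$. At iteration $t$ it receives an estimate $\hat A_i^{(t)}$ such that

$$\big\|\hat A_i^{(t)}-\bar A_i^{\pi^{(t)}}\big\|_\infty\le\theta.\tag{3}$$

The errors may depend arbitrarily on the past. The player then does the following.

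1. *Reset.* If $t\ge2$ and some state $s$ satisfies $b_i^{(t-1)}(s)\ne\pi_i^{(t)}(s)$ and $\hat A_i^{(t)}(s,b_i^{(t-1)}(s))<\theta$, set $p_i\leftarrow p_0$.
2. *Proposal.* Let $\hat g_i(s)=\max_{a_i}\hat A_i^{(t)}(s,a_i)$. If $\hat g_i(s)>3\theta$, let $b_i^{(t)}(s)$ be a maximizer. Otherwise let $b_i^{(t)}(s)=\pi_i^{(t)}(s)$. Compute the score
$$x_i^{(t)}=\frac1H\sum_s\nu(s)\big(\hat g_i(s)-3\theta\big)_+ .$$
The player is *active* if $x_i^{(t)}\ge\theta/H$.
3. *Step.* An active player uses a fresh coin to switch to $\pi_i^{(t+1)}=b_i^{(t)}$ with probability $p_i$. Whatever the outcome, it then sets $p_i\leftarrow\min\{1,p_i(1+\lambda x_i^{(t)})\}$. A player who does not switch keeps its policy.

Thus a dissatisfied player becomes more and more likely to move. It backs off when it finds that its previous proposal would have been a mistake.

**Algorithm 2 (probing).** Set

$$m=\lceil\log_2(H/\theta)\rceil,\qquad L=\lceil\log_2(N^2/\delta)\rceil,\qquad K=2+m(L+1).$$

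At the start, each player draws a private tag uniformly from $\{0,1\}^L$ and chooses any base policy $\sigma_i$. Time is divided into epochs of $K$ iterations, each of which proceeds as follows.

1. *Proposal (one iteration).* Player $i$ plays $\sigma_i$ and computes a policy $b_i$ that is greedy for $\bar Q_i^\sigma$. If $G_i(\sigma)>\theta$, it becomes a *candidate*. Its *level* is the $k\in\{1,\dots,m\}$ with $2^{-k}H<G_i(\sigma)\le2^{1-k}H$.
2. *Reference (one iteration).* Player $i$ draws fresh independent $u_i,v_i$ uniformly from $(0,\theta/(NH))$. To *rest* is to play $(1-u_i)\sigma_i+u_ib_i$. To *probe* is to play $(1-v_i)\sigma_i+v_ib_i$. All players rest and record their averaged Q-values. Later in the epoch, a resting player is *disturbed* if its averaged Q-values differ from this record.
3. *Arbitration.* For $k=1,\dots,m$, run $L+1$ iterations.
   - In the first, the remaining candidates of levels less than $k$ probe.
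   - In iteration $j+1$, for $j=1,\dots,L$, the remaining candidates of level $k$ whose $j$-th tag bit is $1$ probe.

   All other players rest. After each of these $L+1$ iterations, every resting candidate of level $k$ that is disturbed withdraws.
4. *Step.* The remaining candidates, called *winners*, set $\sigma_i\leftarrow b_i$.

**Information setting.** As in [2], at iteration $t$ player $i$ observes only $\bar Q_i^{\pi^{(t)}}$. For Algorithm 1, an estimate accurate to $\theta/2$ suffices to obtain (3). All players follow the same rule with the same parameters. They have no identifiers, no shared randomness and no view of each other's actions or policies. Every policy that is played, including every probe, counts as an iterate.

## V. Nash Regret Analysis

As in [2], [8], we measure performance by

$$\text{Nash-regret}(T)=\frac1T\sum_{t=1}^T\text{Nash-gap}(\pi^{(t)}).$$

Our three theorems need only the following assumption, which is also made in [2]. It holds whenever $\rho$ has full support.

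**Assumption V.1.** We have $d_\rho^\pi(s)>0$ for all $\pi$ and $s$.

Complete proofs are given in the appendices.

### A. Analysis of PMD with KL Regularization

**Proposition V.2 (Potential improvement, KL PMD).** Under Assumption V.1, if $0<\eta\le1/(3H)$, then the iterates of (2) satisfy, for every $\nu\in\Delta(\mathcal S)$,

$$\Phi^{\pi^{(t+1)}}(\nu)-\Phi^{\pi^{(t)}}(\nu)\ge\frac\eta3\sum_s\nu(s)\sum_{i=1}^N\sum_{a_i}\pi_{i,s}^{(t)}(a_i)\,\bar A_i^{\pi^{(t)}}(s,a_i)^2.$$

**Proof sketch.** Expand the likelihood ratio of two consecutive joint policies as a product over players. The terms of the expansion are orthogonal. Hence the terms involving two or more players are controlled by the sum of the individual $\chi^2$-divergences, with no factor depending on $N$.

**Theorem V.3 (PMD with KL regularization).** Let Assumption V.1 hold and run (2) with $\eta=(1-\gamma)/(6\phi_{\max})$. Then for all $T\ge1$,

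$$\text{Nash-regret}(T)\le\sqrt{\frac{36\,\phi_{\max}^2\,\tilde\kappa_\rho}{(1-\gamma)^4\,c_T\,T}},\qquad c_T=\min_{t\le T}\min_{i,s}\ \pi_{i,s}^{(t)}\Big(\operatorname*{argmax}_{a_i}\bar Q_i^{\pi^{(t)}}(s,a_i)\Big).$$

In particular, if $c=\inf_Tc_T>0$, then $\epsilon$-Nash regret holds for all $T\ge36\phi_{\max}^2\tilde\kappa_\rho/((1-\gamma)^4c\,\epsilon^2)$.

This is (1) without the factor $\sqrt N$. The constant $c$ may still depend on $N$ and on the action sets. The next two results avoid it.

### B. Analysis of Adaptive Inertia

Under Algorithm 1 the potential can decrease, because several players may switch together. The next proposition shows that the dynamics are nevertheless stable. Let $p_i^{(t)}$ be the value of $p_i$ after the reset step of iteration $t$.

**Proposition V.4 (Stability, adaptive inertia).** Under Assumption V.1 and (3), the following two statements hold together with probability at least $1-\delta$:

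- $\sum_ip_i^{(t)}\le1/2$ for all $t$;
- the joint policy changes at most $121\,\ell H/\theta$ times.

**Proof sketch.** Player $i$ harms the potential only if it switches just when other players' switches spoil its proposal. With comparable probability, the same spoiling occurs while $i$ stands still, and then $i$ resets and loses its mass $p_i$. Harmful iterations can therefore be charged to destroyed mass. Mass is created at only $\mathcal O(\lambda)$ times the rate at which lone switches raise the normalized potential. So the losses are a small fraction of the gains, and the bounded range of the potential bounds both.

**Theorem V.5 (Adaptive inertia).** Let Assumption V.1 and (3) hold, and set $T_0=10^5\,\ell^2(H/\theta)^2\log(1/p_0)$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\text{Nash-regret}(T)\le\frac{\kappa(\nu)\,\theta}{1-\gamma}\Big(8+\frac{T_0}T\Big)\qquad\text{for all }T\ge1.$$

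If the estimates are exact, then on the same event $\pi^{(t)}$ is constant for $t\ge T_0$ and has Nash gap at most $8\kappa(\nu)\theta/(1-\gamma)$.

For $\epsilon\le H$ and $\theta=(1-\gamma)\epsilon/(9\kappa(\nu))$, we therefore have $\epsilon$-Nash regret for all

$$T\ge T_0=\mathcal O\Big(\frac{\phi_{\max}^2\,\kappa(\nu)^2\,\ell^2}{(1-\gamma)^4\,\epsilon^2}\log\frac{N\ell H}\theta\Big).$$

**Corollary V.6 (Payoff-based learning).** Suppose that $r_i\in[0,1]$, that $\rho_{\min}=\min_s\rho(s)>0$ and that $\epsilon\le\min\{1,H\}$. Suppose that the players sample trajectories from $\rho$, and that each observes only the states and its own actions and rewards. Then Algorithm 1 can be implemented so that, with probability at least $1-2\delta$, the executed policies satisfy $\text{Nash-regret}(\lceil T_0\rceil)\le2\epsilon$. The number of transitions used is

$$\tilde{\mathcal O}\Big(\frac{\phi_{\max}^3\,\kappa(\nu)^5\max_i|\mathcal A_i|\,\log^2N}{\rho_{\min}(1-\gamma)^{11}\,\epsilon^5}\Big),$$

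where the hidden logarithms do not involve $N$.

**Comparison to prior work.**

- Theorem V.5 replaces $\sqrt N/c$ in (1) by logarithmic factors. The powers of $\epsilon$, $\phi_{\max}$ and $1-\gamma$ are unchanged. The cost is that $\tilde\kappa_\rho$ becomes $\kappa(\nu)^2$. The numerical constants have not been optimized.
- In static games $\kappa(\nu)=1$, so this cost disappears. The $\epsilon^{-4}$ rate of [6] then improves to $\epsilon^{-2}$, at the price of logarithmic factors.
- Any upper bound on $\kappa(\nu)$ can be used to set $\theta$, for example $|\mathcal S|$ when $\nu$ is uniform.

### C. Analysis of Probing

**Proposition V.7 (Potential improvement, probing).** Let Assumption V.1 hold and suppose that the tags are distinct. Almost surely, every epoch that starts from a base policy $\sigma$ with $G(\sigma)>\theta$ ends with a base policy $\sigma^+$ such that

$$\Phi^{\sigma^+}(\nu)-\Phi^\sigma(\nu)\ge\max\{\theta,\ G(\sigma)/2\}.$$

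**Proof sketch.** Averaged Q-values are rational functions of the mixing weights. A player who is undisturbed by a small random probe is therefore unaffected by the probers' full greedy steps. Arbitration orders the winners so that each is unaffected by those before it, and so their guaranteed gains add up.

**Theorem V.8 (Probing).** Let Assumption V.1 hold and set $T_1=KH/\theta$. With probability at least $1-\delta$, Algorithm 2 satisfies

$$\text{Nash-regret}(T)\le\frac{\kappa(\nu)\,\theta}{1-\gamma}\Big(3+\frac{2T_1}T\Big)\qquad\text{for all }T\ge1,$$

and $\text{Nash-gap}(\pi^{(t)})\le3\kappa(\nu)\theta/(1-\gamma)$ for all $t>T_1$.

For $\epsilon\le H$ and $\theta=(1-\gamma)\epsilon/(5\kappa(\nu))$, both the Nash regret and the Nash gap of the last iterate are at most $\epsilon$ for all

$$T>T_1=\mathcal O\Big(\frac{\phi_{\max}\,\kappa(\nu)}{(1-\gamma)^2\,\epsilon}\,\log\frac N\delta\,\log\frac H\theta\Big).$$

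For a given horizon $T\ge2$, the choice $\theta=H/T$ gives

$$\text{Nash-regret}(T)=\mathcal O\Big(\frac{\phi_{\max}\,\kappa(\nu)\log(N/\delta)\log T}{(1-\gamma)^2\,T}\Big).$$

We make four comments on this result.

- Compared with (1), the constant $c$ disappears and $\sqrt N$ becomes $\log N$. Up to logarithms, the exponents of $1/\epsilon$, $\phi_{\max}$ and $1/(1-\gamma)$ are all halved. No suboptimality gap is needed, unlike in [22].
- The mismatch coefficient enters linearly, as in (1). It equals $\tilde\kappa_\rho$ when $\nu(s)\propto\sup_\pi d_\rho^\pi(s)$, but this choice requires knowledge of the dynamics. The uniform choice requires none and gives at most $|\mathcal S|$.
- No algorithm has worst-case Nash regret $o(1/T)$, because the first iterate is chosen before any feedback is received.
- Algorithm 2 uses the exact oracle of [2] as an implicit signal and tests real numbers for equality. We make no claim about it under noise. Algorithm 1 does not have this limitation.

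## VI. Conclusion and Future Work

For a fixed bound on the potential, independent learning in MPGs does not require a number of iterations polynomial in the number of players. The factor $\sqrt N$ in the analysis of KL-regularized PMD is unnecessary. Randomized step sizes also eliminate the constant $c$ and the isolation assumption, and they give last-iterate and payoff-based guarantees.

Several questions remain open.

- Can the rate $\tilde{\mathcal O}(\log N/\epsilon)$ be attained with Q-values that are only accurate to order $\epsilon$?
- Can $\kappa(\nu)^2$ in Theorem V.5 be reduced to $\tilde\kappa_\rho$ without a reference distribution as input?
- Is the factor $\log N$ necessary for these rates?

## Appendix A. Proof of Theorem V.3 (KL Regularization)

The auxiliary lemmas used in all three proofs are collected in Appendix D.

**Proof of Proposition V.2.** Fix $t$ and $s$, and abbreviate

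$$q_i=\pi_{i,s}^{(t)},\qquad q_i'=\pi_{i,s}^{(t+1)},\qquad f=Q_\phi^{\pi^{(t)}}(s,\cdot),\qquad f_i=\bar A_i^{\pi^{(t)}}(s,\cdot).$$

Expectations are taken under $q=\bigotimes_iq_i$. The variables $h_i=q_i'(a_i)/q_i(a_i)-1$ are independent and centered. Put

$$\chi=\sum_i\mathbb Eh_i^2,\qquad D_i=\langle q_i'-q_i,f_i\rangle,\qquad\mathcal R=\prod_i(1+h_i)-1-\sum_ih_i.$$

By Lemma D.2(a), $\mathbb E[fh_i]=D_i$. With $q'=\bigotimes_iq_i'$, it follows that

$$\langle q'-q,f\rangle=\sum_iD_i+\mathbb E[f\mathcal R].\tag{4}$$

*1) The interaction term.* We claim that $\mathbb E|\mathcal R|\le2\chi$. The products $\prod_{i\in B}h_i$, for $B\subseteq\mathcal N$, are pairwise orthogonal, and $\mathcal R$ is their sum over $|B|\ge2$. Hence

$$\mathbb E\mathcal R^2=\prod_i(1+\mathbb Eh_i^2)-1-\chi\le e^\chi-1-\chi.$$

If $\chi\le1.7$, the right side is at most $\chi^2$, and the claim follows. If $\chi>1.7$, note that $\prod_i(1+h_i)$ is nonnegative with mean one. Then

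$$\mathbb E|\mathcal R|\le2+\mathbb E\Big|\sum_ih_i\Big|\le2+\sqrt\chi\le2\chi.$$

Since $|f|\le H/2$, the claim gives $|\mathbb E[f\mathcal R]|\le H\chi$.

The values of $f_i$ lie in an interval of length $H$, so (2) gives $1+h_i\le e^{\eta H}$. Moreover, $\log(1+h_i)-\eta f_i$ is constant. The mean value theorem for the logarithm yields

$$\eta D_i=\mathbb E[h_i\log(1+h_i)]\ge e^{-\eta H}\,\mathbb Eh_i^2.$$

Since $\eta H\le1/3$, we conclude that

$$|\mathbb E[f\mathcal R]|\le\eta He^{\eta H}\sum_iD_i\le\frac12\sum_iD_i.\tag{5}$$

*2) The linear term.* For $\tau\in[0,\eta]$, let $q_i^\tau\propto q_ie^{\tau f_i}$. Then $q_i^\tau\ge e^{-1/3}q_i\ge\frac23q_i$. A variance is the minimal mean squared distance to a constant, so

$$D_i=\int_0^\eta\operatorname{Var}_{q_i^\tau}(f_i)\,d\tau\ge\frac{2\eta}3\operatorname{Var}_{q_i}(f_i)=\frac{2\eta}3\,\mathbb Ef_i^2.\tag{6}$$

Combining (4)–(6) gives $\langle q'-q,f\rangle\ge\frac\eta3\sum_i\mathbb Ef_i^2\ge0$ at every state. The proposition now follows from Lemma D.1 applied to $\phi$ and from $d_\nu^{\pi^{(t+1)}}\ge(1-\gamma)\nu$. ∎

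**Proof of Theorem V.3.** Here $\eta=1/(3H)$. Fix $\nu$ with full support. In Proposition V.2, keep only the greedy actions, sum over $t\le T$, and use that the potential has range at most $H$. This gives

$$\sum_{t\le T}\sum_s\nu(s)\sum_ig_i^{\pi^{(t)}}(s)^2\le\frac{3H}{\eta c_T}=\frac{9H^2}{c_T}.$$

By Jensen's inequality and Lemma D.2(c),

$$\text{Nash-regret}(T)^2\le\frac{9H^2\kappa(\nu)}{(1-\gamma)^2c_TT}.$$

Substitute the value of $H$ and take the infimum over $\nu$. ∎

## Appendix B. Proof of Theorem V.5 (Adaptive Inertia)

Let $C_t$ be the set of active players at iteration $t$, and let $R_t\subseteq C_t$ be the set of players who switch. Let $\mathcal F_t$ be the history just before the coins of iteration $t$, including the estimates received at $t$. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

By (3) and the definition of the proposal,

$$\bar A_i^{\pi^{(t)}}(s,b_i^{(t)}(s))>2\theta\quad\text{whenever }b_i^{(t)}(s)\ne\pi_i^{(t)}(s),\tag{7}$$

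and this advantage is zero at all other states. In the same way,

$$G_i(\pi^{(t)})-4\theta\le Hx_i^{(t)}\le\sum_s\nu(s)\bar A_i^{\pi^{(t)}}(s,b_i^{(t)}(s))\le H.\tag{8}$$

For $B\subseteq\mathcal N$, let $\pi^{(t)}[B]$ be the policy obtained from $\pi^{(t)}$ when the players in $B$ adopt their proposals. For $i\notin B$, say that $B$ *blocks* $i$ at iteration $t$ if

$$\bar A_i^{\pi^{(t)}[B]}(s,b_i^{(t)}(s))<0\quad\text{for some }s.$$

By (7), the empty set blocks nobody. The reset rule has two properties.

- **(R1)** If $i\notin R_t$ and $R_t$ blocks $i$, then $i$ resets at $t+1$. Indeed, $\pi^{(t+1)}=\pi^{(t)}[R_t]$. An action with negative advantage differs from the current action, and by (3) its estimate is below $\theta$.
- **(R2)** If $R_t=\emptyset$, then nobody resets at $t+1$. This follows from (7) and (3), since the joint policy is unchanged.

Write $R_t^{<i}=R_t\cap\{1,\dots,i-1\}$. This ordering of the players is used only in the analysis. Define

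$$\begin{aligned}X_t&=\sum_{i\in C_t}x_i^{(t)}\,\mathbf 1\{R_t=\{i\}\},&Y_t&=\mathbf 1\{R_t^{<i}\text{ blocks }i\text{ for some }i\in R_t\},\\U_t&=\mathbf 1\{R_t\ne\emptyset\},&Z_t&=\sum_{i\in C_t}p_i^{(t)}\,\mathbf 1\{i\notin R_t,\ R_t\text{ blocks }i\}.\end{aligned}$$

Finally, put $w_t=\sum_{i\in C_t}p_i^{(t)}x_i^{(t)}$ and $W_n=\sum_{t\le n}w_t$.

**Proof of Proposition V.4.** We proceed in four steps.

*1) Accounting for the potential.* We claim that

$$\Phi^{\pi^{(t+1)}}(\nu)-\Phi^{\pi^{(t)}}(\nu)\ge H(X_t-Y_t).$$

If $Y_t=1$, then $|R_t|\ge2$, so $X_t=0$. The claim then holds because the potential has range at most $H$. If $Y_t=0$, apply the switches one at a time in increasing order of index. By Lemma D.2(b), none of them decreases the potential. If in addition $R_t=\{i\}$, then (8) shows that the gain is at least $Hx_i^{(t)}$. Summing the claim over $t$ gives

$$\sum_{t\le n}X_t\le1+\sum_{t\le n}Y_t.\tag{9}$$

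*2) Accounting for the switching probabilities.* Each $p_i$ is always at least $p_0$, and the excess $\sum_i(p_i-p_0)$ starts at zero. Step 3 of iteration $t$ increases the excess by at most $\lambda w_t$. Resets never increase it.

By (R1), each player counted in $Z_t$ loses at least $p_i^{(t)}-p_0$ at the next reset step. There are no such players when $U_t=0$. Hence that reset step decreases the excess by at least $Z_t-Np_0U_t$. Since the excess is nonnegative,

$$\sum_{t\le n}Z_t\le\lambda W_n+Np_0\sum_{t\le n}U_t,\qquad\sum_ip_i^{(n+1)}\le Np_0+\lambda W_n.\tag{10}$$

*3) Conditional expectations.* Suppose that $\sum_ip_i^{(t)}\le1/2$. Then $X_t,Y_t,Z_t,U_t\in[0,1]$. By a union bound, the players in any fixed set all keep their policies with conditional probability at least $1/2$. We claim that

$$\mathbb E_tX_t\ge\frac{w_t}2,\qquad\mathbb E_tU_t\le\frac H\theta w_t,\qquad\mathbb E_tY_t\le2\,\mathbb E_tZ_t.\tag{11}$$

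The first bound follows from the independence of the coins. The second follows from $\mathbb E_tU_t\le\sum_{i\in C_t}p_i^{(t)}$ and from $x_i^{(t)}\ge\theta/H$ on $C_t$.

For the third, let $\beta_i$ be the conditional probability that $R_t^{<i}$ blocks $i$. This event depends only on the coins of players $j<i$. Therefore

$$\mathbb E_tY_t\le\sum_{i\in C_t}p_i^{(t)}\beta_i.$$

If $R_t^{<i}$ blocks $i$ and no player $j\ge i$ switches, then $i\notin R_t$ and $R_t$ blocks $i$. By independence, this happens with conditional probability at least $\beta_i/2$. Hence $\mathbb E_tZ_t\ge\frac12\sum_{i\in C_t}p_i^{(t)}\beta_i$, which proves (11).

*4) Combining the bounds.* Let $\tau$ be the first $t$ with $\sum_ip_i^{(t)}>1/2$, and let $\tau=\infty$ if there is none. Then $\{t<\tau\}\in\mathcal F_t$. Also $\tau>1$, because $Np_0=\lambda\theta/H\le\lambda$.

Multiply the four sequences by $\mathbf 1\{t<\tau\}$. Apply Lemma D.3(a) to $Y$ and $U$, and Lemma D.3(b) to $X$ and $Z$. All four conclusions hold with probability at least $1-4e^{-\ell}=1-\delta$, and we work on this event.

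Fix $n<\tau$, and let all sums run over $t\le n$. By (9) and (11),

$$\begin{aligned}W_n&\le2\sum\mathbb E_tX_t\le4\sum X_t+4\ell\le4+4\sum Y_t+4\ell\\&\le4+8\sum\mathbb E_tY_t+8\ell\le4+16\sum\mathbb E_tZ_t+8\ell\le4+32\sum Z_t+40\ell.\end{aligned}$$

In the same way,

$$\sum U_t\le\frac{2H}\theta W_n+\ell.\tag{12}$$

Substituting (12) into (10) gives $\sum Z_t\le3\lambda W_n+\lambda\ell$. Therefore

$$(1-96\lambda)W_n\le4+32\lambda\ell+40\ell.$$

Since $\ell>2$ and $\lambda=1/(200\ell)$, the coefficient on the left is at least $3/4$ and the right side is at most $43\ell$. So $W_n\le60\ell$.

By (10), $\sum_ip_i^{(n+1)}\le\lambda+60\lambda\ell<1/2$. Thus $n<\tau$ implies $n+1<\tau$, and so $\tau=\infty$. Finally, (12) gives $\sum_{t\ge1}U_t\le121\,\ell H/\theta$. ∎

**Proof of Theorem V.5.** Work on the event of Proposition V.4, and put $\Lambda=\log(1/p_0)$. Cut the time axis after each iteration with $U_t=1$. This produces at most $121\,\ell H/\theta$ finite intervals, followed by one infinite interval. The joint policy is constant on each interval. By (R2), resets can occur only at the first iteration of an interval.

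Suppose that some player has score at least $x\ge\theta/H$ during the first $n$ iterations of an interval. Then $p_0(1+\lambda x)^{n-1}\le1/2$, and so $p_0(1+\lambda x)^n\le1$. Since $\log(1+\lambda x)\ge\lambda x/2$, we obtain

$$n\le\frac{2\Lambda}{\lambda x}=\frac{400\,\ell\Lambda}x.\tag{13}$$

Consider an interval whose policy $\pi$ has $G(\pi)\ge8\theta$. By (8), a player attaining $G(\pi)$ has score at least $G(\pi)/(2H)\ge\theta/H$ throughout the interval. By (13), the interval is finite, and its length times $G(\pi)$ is at most $800\,\ell\Lambda H$. Consequently,

$$\sum_{t\le T}G(\pi^{(t)})\le8\theta T+\frac{121\,\ell H}\theta\cdot800\,\ell\Lambda H\le\theta\,(8T+T_0).$$

Lemma D.2(c) now gives the regret bound. The argument also shows that the policy of the infinite interval has $G<8\theta$.

If the estimates are exact, then the scores are constant on each interval. Every finite interval ends with a switch, so some player is active throughout it. By (13), its length is at most $400\,\ell\Lambda H/\theta$. The finite intervals therefore have total length less than $T_0$. Every $t\ge T_0$ lies in the infinite interval, and Lemma D.2(c) bounds its Nash gap. ∎

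**Proof of Corollary V.6.** Take $\theta=(1-\gamma)\epsilon/(9\kappa(\nu))$, $\alpha=\theta/H$, $T=\lceil T_0\rceil$ and $A_{\max}=\max_i|\mathcal A_i|$. Consider the perturbed game in which each chosen action is independently replaced, with probability $\alpha$, by a uniformly random action.

A policy $\pi$ of the perturbed game has the values and occupancy measures that the policy $\pi^\alpha$ has in the original game, where $\pi_{i,s}^\alpha=(1-\alpha)\pi_{i,s}+\alpha\,\mathrm{Unif}(\mathcal A_i)$. So the perturbed game is an MPG satisfying Assumption V.1, and $\phi_{\max}$ and $\kappa(\nu)$ remain valid upper bounds. The players run Algorithm 1 on it by executing $\pi^\alpha$.

For deterministic $\pi$, the advantage in the perturbed game is

$$(1-\alpha)\big(\bar Q_i^{\pi^\alpha}(s,a_i)-\bar Q_i^{\pi^\alpha}(s,\pi_i(s))\big).$$

Hence (3) holds if $\bar Q_i^{\pi^\alpha}$ is estimated to accuracy $\theta/2$.

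At each iteration, sample $n$ independent trajectories of length $h=\lceil\frac1{1-\gamma}\log\frac4{(1-\gamma)\theta}\rceil$. Player $i$ estimates $\bar Q_i^{\pi^\alpha}(s,a_i)$ by its mean discounted return over the trajectories that begin with $(s,a_i)$. The truncation bias is at most $\theta/4$. Each pair begins a trajectory with probability at least $\rho_{\min}\alpha/A_{\max}$, and returns lie in $[0,1/(1-\gamma)]$.

Apply a Chernoff bound to the counts, Hoeffding's inequality to the means, and a union bound. These show that

$$n=\mathcal O\Big(\frac{A_{\max}}{\rho_{\min}\,\alpha\,(1-\gamma)^2\theta^2}\log\frac{N|\mathcal S|A_{\max}T}\delta\Big)$$

makes all estimates in the first $T$ iterations accurate with probability at least $1-\delta$.

Now apply Theorem V.5 to a coupled run in which every inaccurate estimate is replaced by the exact value. The two runs agree up to time $T$ with probability at least $1-\delta$. So with probability at least $1-2\delta$, the Nash regret in the perturbed game is at most $\epsilon$.

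By Lemma D.2(d), perturbing a deviation $\pi_i'$ changes its value by at most $H\alpha/(1-\gamma)\le\epsilon$. The executed policies thus have Nash regret at most $2\epsilon$ in the original game. The number of transitions is $Tnh$, which is the stated bound. ∎

## Appendix C. Proof of Theorem V.8 (Probing)

**Proof of Proposition V.7.** Condition on the history up to the end of the proposal step, so that $\sigma$ and $b$ are fixed. For $z\in[0,1]^N$, let $\pi[z]$ be the joint policy with components $(1-z_j)\sigma_j+z_jb_j$, and let $F_i(z)=\bar Q_i^{\pi[z]}$.

*1) An undisturbed player is unaffected by the probers.* The state transition matrix $P^{\pi[z]}$ and the expected rewards are polynomial in $z$. By Cramer's rule, each entry of $F_i(z)$ is a polynomial divided by $\det(I-\gamma P^{\pi[z]})$. This determinant has no zero on $[0,1]^N$.

For $B\subseteq\mathcal N$, let $z^B$ agree with $v$ on $B$ and with $u$ elsewhere. When exactly the players in $B$ probe, player $i$ observes $F_i(z^B)$. Its record is $F_i(u)$.

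Each entry of $F_i(z^B)-F_i(u)$ is a rational function of $(u,v)$ whose denominator does not vanish on $[0,1]^{2N}$. The zero set of a nonzero polynomial has Lebesgue measure zero, and $(u,v)$ has a density. So, almost surely, the following holds for all the finitely many pairs $(i,B)$: if $F_i(z^B)=F_i(u)$ at the sampled point, then this equality holds identically on $[0,1]^{2N}$. In that case $F_i$ does not depend on $z_j$ for any $j\in B$.

*2) The winners' gains add up.* Order the winners by increasing level, and within a level by decreasing lexicographic order of their tags. Suppose that $j$ precedes $i$. Then there is an arbitration iteration for $i$'s level in which $j$ probes and $i$ rests:

- if their levels differ, it is the first iteration for $i$'s level;
- if their levels agree, it is the iteration of the first bit at which their tags differ.

Player $i$ did not withdraw, so it was not disturbed in that iteration. By step 1, $F_i$ does not depend on $z_j$.

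Now let the winners adopt their greedy policies one at a time in this order. When the turn of $i$ comes, only coordinates on which $F_i$ does not depend have changed. Its averaged Q-values still equal $F_i(0)=\bar Q_i^\sigma$, and its own policy is still $\sigma_i$. So its advantage function is still $\bar A_i^\sigma$. By Lemma D.2(b), its step raises the potential by at least $G_i(\sigma)$. Hence

$$\Phi^{\sigma^+}(\nu)-\Phi^\sigma(\nu)\ge\sum_{i\text{ winner}}G_i(\sigma).\tag{14}$$

*3) Some winner has a large gain.* Since $G(\sigma)>\theta$, there is a candidate. Let $k$ be the smallest level of any candidate. Candidates of level $k$ can withdraw only during the iterations for level $k$. In the first of these, nobody probes, so nobody is disturbed. In each later one, either some candidate of level $k$ probes and therefore remains, or nobody probes and nobody is disturbed.

So level $k$ has a winner $i$. It satisfies $G_i(\sigma)>\theta$ and $G_i(\sigma)>2^{-k}H\ge G(\sigma)/2$. Together with (14), this proves the inequality for one epoch. There are countably many epochs, so almost surely it holds for all of them. ∎

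**Proof of Theorem V.8.** The tags are distinct with probability at least $1-\binom N22^{-L}\ge1-\delta$. We work on this event.

An epoch with $G(\sigma)\le\theta$ has no candidates, so the base policy never changes again. The epochs with $G(\sigma)>\theta$ therefore form an initial segment. The potential has range at most $H$. By Proposition V.7, this segment contains at most $H/\theta$ epochs, and their values $G(\sigma)$ sum to at most $2H$.

In an epoch with base policy $\sigma$, each player's policy is within total variation distance $\theta/(NH)$ of $\sigma_i$ at every state. By Lemma D.2(c) and (d), every iterate of that epoch satisfies

$$\text{Nash-gap}(\pi^{(t)})\le\frac{\kappa(\nu)\,G(\sigma)+2\theta}{1-\gamma}.\tag{15}$$

Each epoch has $K$ iterations, and $\kappa(\nu)\ge1$. Summing (15) gives

$$\sum_{t\le T}\text{Nash-gap}(\pi^{(t)})\le\frac{\kappa(\nu)}{1-\gamma}\,(3\theta T+2KH),$$

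which is the regret bound. If $t>T_1=KH/\theta$, then iteration $t$ lies after the initial segment, and (15) gives the last-iterate bound. The remaining statements follow by substituting the two choices of $\theta$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Performance difference; [14] and [23, Lemma 1]).** Let $V$ and $Q$ be the value and Q-function of any reward function. For all joint policies $\pi,\pi'$ and all $\mu\in\Delta(\mathcal S)$,

$$V^{\pi'}(\mu)-V^\pi(\mu)=\frac1{1-\gamma}\sum_sd_\mu^{\pi'}(s)\,\langle\pi_s'-\pi_s,Q^\pi(s,\cdot)\rangle.$$

For the reward $r_i$ and $\pi'=(\pi_i',\pi_{-i})$, the inner product equals $\langle\pi_{i,s}',\bar A_i^\pi(s,\cdot)\rangle$.

The next lemma collects standard consequences. Versions of part (a) appear in [2], [22].

**Lemma D.2.** Let Assumption V.1 hold.

(a) We have $\bar A_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i,s}}Q_\phi^\pi(s,a_i,a_{-i})-\Phi^\pi(s)$. In particular, the values of $\bar A_i^\pi(s,\cdot)$ lie in an interval of length $H$, and $0\le g_i^\pi(s)\le H$.

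(b) If $y(s)=\langle\pi_{i,s}',\bar A_i^\pi(s,\cdot)\rangle$ is nonnegative for all $s$, then

$$\Phi^{\pi_i',\pi_{-i}}(\nu)-\Phi^\pi(\nu)\ge\sum_s\nu(s)y(s).$$

(c) We have

$$\text{Nash-gap}(\pi)\le\frac{\kappa(\nu)}{1-\gamma}G(\pi),\qquad\text{Nash-gap}(\pi)^2\le\frac{\kappa(\nu)}{(1-\gamma)^2}\max_i\sum_s\nu(s)g_i^\pi(s)^2.$$

(d) If $\frac12\sum_i\|\pi_{i,s}-\pi_{i,s}'\|_1\le\beta$ for all $s$, then

$$|\Phi^\pi(\rho)-\Phi^{\pi'}(\rho)|\le\frac{H\beta}{1-\gamma},\qquad|\text{Nash-gap}(\pi)-\text{Nash-gap}(\pi')|\le\frac{2H\beta}{1-\gamma}.$$

*Proof.* (a) Let $\pi'$ agree with $\pi$, except that player $i$ plays $a_i$ at state $s$. Apply Lemma D.1 with $\mu=\rho$, once to $r_i$ and once to $\phi$. The left sides agree by the MPG property. On the right, only the state $s$ contributes. Dividing by $d_\rho^{\pi'}(s)/(1-\gamma)>0$ gives the identity. The bounds follow from $|Q_\phi^\pi|\le H/2$ and $\langle\pi_{i,s},\bar A_i^\pi(s,\cdot)\rangle=0$.

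(b) By (a) and Lemma D.1, the difference equals $\frac1{1-\gamma}\sum_sd_\nu^{\pi_i',\pi_{-i}}(s)y(s)$. Now use $d_\nu^{\pi_i',\pi_{-i}}\ge(1-\gamma)\nu$.

(c) Let $i$ and $\pi'=(\pi_i',\pi_{-i})$ attain the Nash gap. Lemma D.1 bounds the gap by $\frac1{1-\gamma}\sum_sd_\rho^{\pi'}(s)g_i^\pi(s)$. For the first inequality, use $d_\rho^{\pi'}\le\kappa(\nu)\nu$. For the second, apply Jensen's inequality first.

(d) Total variation distance is subadditive over products, so $\|\pi_s-\pi_s'\|_1\le2\beta$. Lemma D.1 and $|Q_\phi^\pi|\le H/2$ give the first bound. By the MPG property, the Nash gap is a maximum of differences of two potential values. The first bound applies to each of these two values, which gives the second. ∎

**Lemma D.3 (Multiplicative martingale bounds).** Let $\xi_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and let $\ell>0$. Each of the following holds, simultaneously for all $n$, with probability at least $1-e^{-\ell}$:

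$$\text{(a)}\ \ \sum_{t\le n}\xi_t\le2\sum_{t\le n}\mathbb E_t\xi_t+\ell,\qquad\qquad\text{(b)}\ \ \sum_{t\le n}\mathbb E_t\xi_t\le2\sum_{t\le n}\xi_t+2\ell.$$

*Proof.* For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence

$$\exp\Big(\sum_{t\le n}(\xi_t-2\,\mathbb E_t\xi_t)\Big)\qquad\text{and}\qquad\exp\Big(\sum_{t\le n}\big(\tfrac12\mathbb E_t\xi_t-\xi_t\big)\Big)$$

are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each of them ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. ∎
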